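# High-Dimensional Sparse Linear Bandits with Unknown Sparsity: The Value of Replaying an Action

Claude

*Autonomous unpublished manuscript*

## Abstract

In the data-poor regime, sparse linear bandits have minimax regret $\tilde\Theta((sn)^{2/3})$ when the actions admit a well-conditioned exploration distribution. The algorithms attaining this rate are tuned to the sparsity $s$, and the known untuned bound is larger by a factor $s^{1/3}$. We show that the necessity of this loss depends on how long an action stays available. For a fixed action set, a single policy attains the minimax regret for all $s$, up to a universal constant. If the action set is replaced every $r$ rounds, the rate for known $s$ is unchanged, but the price of not knowing $s$ is $\tilde\Theta(\max\{1,(n^{2/3}/r)^{1/8}\})$. We determine the whole trade-off between sparsity levels up to logarithmic factors.

## 1 Introduction

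When the dimension $d$ exceeds the horizon $n$, a sparse linear bandit may have to be explored with actions that are known to be bad. Hao, Lattimore and Wang (2020) measured the quality of such exploration by a minimum eigenvalue $C_{\min}$ and showed that $n^{2/3}$ is the right dependence on the horizon. Their algorithm explores for about $(sn)^{2/3}$ rounds and then commits. They remark that an agent ignorant of $s$ can explore for $n^{2/3}$ rounds and lose a factor $s^{1/3}$.

Can the agent find out for itself when it has explored enough? After $m$ samples, $s$ coefficients of size $m^{-1/2}$ cannot be located, and ignoring them may cost $ns/\sqrt m$. With a fresh action in every round, such coefficients are hard to tell from noise. Together, however, they shift the mean of a typical exploratory action by $\sqrt{s/m}$, and *replaying* that action exposes the shift. The error that escapes replay has Euclidean norm about $m^{-1/2}$ and costs only $n\sqrt{s/m}$. This is at most $(sn)^{2/3}$ for every $s$ once $m\ge n^{2/3}$.

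**Contributions.** We let each action set live for $r$ rounds, so that $r=n$ is the original model.

- We prove a lower bound on the regret at sparsity $s$ in terms of the regret at sparsity one. For $r=1$ it shows that the factor $s^{1/3}$ is necessary.
- We match this bound up to logarithms, jointly in $n$, $s$, $r$ and $C_{\min}$. Adaptation costs only logarithmic factors if the action set changes at most $n^{1/3}$ times. Beyond that the price is polynomial and reaches $n^{1/12}$.
- For a fixed action set we remove the extra logarithms. A polynomial-time variant recovers the tuned bound of Hao et al. without knowing $s$, and satisfies an oracle inequality for non-sparse parameters.
- We show that free adaptation fails, even on a fixed set, if $C_{\min}$ is replaced by the design constant $H_*$ of Jang et al. (2022).

*Table 1: Regret bounds, omitting logarithms. In the last row $C_{\min}$ is constant and the factor is the best possible uniformly in $s$.*

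| Source | Regret | Knows $s$ | Action set |
|---|---|---|---|
| Hao et al. (2020) | $C_{\min}^{-2/3}(sn)^{2/3}$ | yes | fixed |
| Hao et al. (2020) | extra factor $s^{1/3}$ | no | fixed |
| Jang et al. (2022) | $(H_*sn)^{2/3}$, where $H_*^2\le 1/C_{\min}$ | yes | fixed |
| Theorem 5.1 | $C_{\min}^{-1/3}(sn)^{2/3}$ | no | fixed |
| Corollary 4.2 | extra factor $\max\{1,(n^{2/3}/r)^{1/8}\}$ | no | lifetime $r$ |

**Related work.** Jang et al. (2022) established the rate $C_{\min}^{-1/3}(sn)^{2/3}$ up to logarithms. Schwartz et al. (2025) treat the data-poor and data-rich regimes with one algorithm. Both use $s$. Bounds polynomial in $d$, such as $\sqrt{sdn}$ for known $s$ (Abbasi-Yadkori et al., 2012) or $s\sqrt{dn}$ for unknown $s$ (Jin et al., 2024), are vacuous in our regime. Oh et al. (2021) do not need $s$, but assume random contexts under which greedy play explores. Zhu and Nowak (2022) give a Pareto frontier for nested linear models.

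For passive regression, the relevant obstacles are the detection boundary of Ingster et al. (2010) and the limits on adaptive confidence sets of Nickl and van de Geer (2013). Our case $r=1$ is a bandit counterpart. It is known that chosen measurements can estimate a norm more cheaply than a vector: see Lopes (2013) and, closest to our use, Maiti et al. (2026) and Meisami (2026).

Our replay schedule is a form of precision sampling (Andoni et al., 2011), and our sequential check resembles the search for a biased coin (Jamieson et al., 2016). The lower bound combines a coordinatewise hybrid argument, also used by Meisami (2026), with mutual-information control of selection bias (Russo and Zou, 2016).

## 2 Problem setting

The $n$ rounds are divided into consecutive *epochs* of length $r\in[n]$, the last possibly shorter. The compact action set $\mathcal A_t\subseteq[-1,1]^d$ is constant within an epoch and is revealed at its start. The sequence of sets is fixed in advance. In round $t$ the agent plays $A_t\in\mathcal A_t$ and observes
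$$Y_t=\langle A_t,\theta\rangle+\eta_t,$$
where the $\eta_t$ are independent standard Gaussians. All mean rewards lie in $[-1,1]$. The regret is
$$R_\theta(n)=\mathbb E\sum_{t=1}^n\max_{x\in\mathcal A_t}\langle x-A_t,\theta\rangle .$$

For a distribution $\mu$ let $\Sigma(\mu)=\int xx^\top d\mu(x)$, and let $C_{\min}(\mathcal A)$ be the maximum of $\sigma_{\min}(\Sigma(\mu))$ over distributions on $\mathcal A$. We assume $C_{\min}(\mathcal A_t)\ge C$ for all $t$, where $C\in(0,1]$. The *design* of an epoch is a distribution $\mu$ on its action set with $\Sigma(\mu)\succeq CI$.

Policies may know $n,d,r$ and $C$. We write $R_s(\pi)$ for the supremum of the regret of $\pi$ over all such instances with $\|\theta\|_0\le s$. Thus $R_s^*=\inf_\pi R_s(\pi)$ is the minimax regret for known $s$.

**Notation.** Put $L=\lceil 3\log(3dn)\rceil$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. Let $\tau_s(\theta)$ be the $\ell_1$-norm of $\theta$ after its $s$ largest entries in absolute value are deleted. The symbols $\lesssim$ and $\asymp$ hide universal constants, while $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $L$.

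## 3 Adaptive lower bound

A policy with small regret on 1-sparse instances must stop exploring early on them. The first theorem measures what this costs at other sparsity levels.

**Theorem 3.1.** *There is a universal $d_0$ such that the following holds when $d\ge\max\{d_0,n^{10}\}$ and $C\le1/2$. For any policy $\pi$, let $B=\max\{1,R_1(\pi)\}$ and $\bar r=\min\{r,B\}$. Then for all $2\le s\le n$,*
$$R_s(\pi)\gtrsim\min\left\{n,\ B+\Big(\frac{s^2n^2\log d}{C}\Big)^{1/3}+\frac n{\sqrt C}\min\Big(s\sqrt{\frac{\log d}{B}},\ \frac{\sqrt s}{(\bar rB)^{1/4}}\Big)\right\}.\tag{1}$$
*This holds even if all action sets are announced before the first round.*

The middle term is, up to its logarithm, the known-sparsity bound of Jang et al. (2022). The last term is the cost of adaptation. For $r=1$ and constant $C$, it shows that $R_1(\pi)=\tilde O(n^{2/3})$ forces $R_s(\pi)=\tilde\Omega(\min\{n,sn^{2/3}\})$.

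*Proof.* Below, $o(1)$ refers to $d\to\infty$, uniformly in the other parameters.

**Step 1: construct random action sets.** As in Hao et al. (2020), we combine sparse actions with costly informative ones. Let $k=s-1$ and $\kappa=\sqrt{2C}$. Fix disjoint blocks $I_1,\dots,I_k\subseteq[d-1]$, each of size $D=\lfloor(d-1)/k\rfloor\ge d/(2n)$.

Every epoch offers all the *sparse actions* $e_{j_1}+\dots+e_{j_k}$ with $j_i\in I_i$. It also offers $d^4$ new *informative actions* $(\kappa\xi_a,1)$, where the $\xi_a$ are independent and uniform on $\{\pm1\}^{d-1}$. Each label $a$ belongs to one epoch, so it is played at most $r$ times. We regard the policy as choosing labels, taking the first label if vectors coincide.

Let $G$ be the event that, in every epoch, the empirical second-moment matrix of the vectors $(\xi_a,1)$ has all off-diagonal entries at most $1/(2d)$ in absolute value. Hoeffding's inequality gives $\mathbb P(G^c)\le nd^2e^{-d^2/8}=o(1)$. On $G$, Gershgorin's theorem gives $C_{\min}(\mathcal A_t)\ge\kappa^2/2=C$. Define the policy arbitrarily on inadmissible sets.

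**Step 2: construct two bandits.** Choose an integer $m\ge1$ and $\varepsilon>0$ such that, with $\alpha=\kappa\varepsilon$,
$$k\varepsilon\le\tfrac12,\qquad \alpha^2m\le\tfrac14\log d.\tag{2}$$
Draw $J_i$ uniformly from $I_i$, independently of everything else, and set
$$\theta^0=-e_d/2,\qquad\theta^1=\theta^0+\varepsilon\sum_{i=1}^ke_{J_i}.$$
Under both parameters, mean rewards lie in $[-1,1]$ and every informative action has gap at least $1/2$.

Truncate $\pi$ so that after $m$ informative plays it uses a fixed sparse action. Let $\mathbb P_0,\mathbb P_1$ be the resulting laws, including the randomness of the sets and of $J$. Let $\mathcal D$ be the event that there are fewer than $m$ informative plays. Let $F$ be the event that some played sparse action contains some $J_i$ in its support.

The truncated policy agrees with $\pi$ through the $m$th informative play. On $\mathcal D\cap F^c$, every round costs at least $k\varepsilon$ under $\theta^1$. Hence
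$$R_1(\pi)\ge\tfrac m2\mathbb P_0(\mathcal D^c\cap G),\qquad R_s(\pi)\ge\tfrac m2\mathbb P_1(\mathcal D^c\cap G)+nk\varepsilon\,\mathbb P_1(\mathcal D\cap F^c\cap G).\tag{3}$$

**Step 3: compare both with a nonlinear bandit.** Let $\mathbb Q$ be the law when sparse actions have mean zero and label $a$ has mean $-1/2+\alpha\sum_{i\le k}\zeta_{a,i}$. Here the $\zeta_{a,i}$ are hidden independent uniform signs, unrelated to the features. The following claims are proved in Appendices B.1 and B.2.

**Claim 3.2.** *Under (2), $\mathbb P_1(F)=o(1)$ and $|\mathbb P_1(\mathcal D)-\mathbb Q(\mathcal D)|=o(1)$.*

**Claim 3.3.** $|\mathbb P_0(\mathcal D)-\mathbb Q(\mathcal D)|\le k\alpha^2\sqrt{m\min\{r,m\}}$.

**Step 4: choose the parameters.** First take $m=\lceil(s^2n^2\log d/C)^{1/3}\rceil$ and the largest $\varepsilon$ allowed by (2). By (3) and Claim 3.2,
$$R_s(\pi)\ge(1-o(1))\min\{m/2,nk\varepsilon\}\gtrsim\min\{n,m\}.$$

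Next take $m=\lceil20B\rceil$ and
$$\varepsilon=\min\left\{\frac1{2k},\ \frac1\kappa\sqrt{\frac{\log d}{4m}},\ \frac1{4\kappa\sqrt k\,(m\min\{r,m\})^{1/4}}\right\}.$$
By (3), $\mathbb P_0(\mathcal D)\ge0.9-o(1)$. The two claims give $\mathbb P_1(\mathcal D\cap F^c\cap G)\ge0.9-1/16-o(1)\ge1/2$, so $R_s(\pi)\ge nk\varepsilon/2$.

These two bounds and $R_s(\pi)\ge R_1(\pi)$ imply (1). ∎

Jang et al. (2022) obtain regret $\tilde O((H_*sn)^{2/3})$ for known $s$, where $H_*^2=\min_\mu\max_j(\Sigma(\mu)^{-1})_{jj}$. The next result, proved in Appendix B.3, shows that this guarantee cannot be made adaptive even with unlimited replay.

**Proposition 3.4.** *Let $n\ge8$, let $k$ be odd, and let $d=nk+1$. There is a fixed action set with $H_*^2\le2$ and the following property. A policy with regret at most $B$ on every 1-sparse instance has regret at least $\frac n{16}\min\{1,k/\sqrt B\}$ on some $(k+1)$-sparse instance.*

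## 4 Matching upper bound

The algorithm works in stages of doubling length. Each stage produces an estimate and an upper confidence bound on its error, and this bound is valid whatever the sparsity.

A *training round* plays a fresh draw from the current design. Appendix A gives two estimators based on training rounds, neither of which uses $s$. We attach a constant $\beta$ to each: $\beta=1$ for penalized least squares and $\beta=1/C$ for a linear program. Define
$$m_0=(\beta n^2L/C)^{1/3},\qquad\gamma_m=\sqrt{\beta CLm}\,/n.$$
The number $\gamma_m$ is the squared error tolerated after $m$ training rounds. This section uses penalized least squares.

A *batch of size $b$* takes place within one epoch. It starts with $bL$ training rounds. It then draws $b$ independent *probes* from the design and plays the $i$th probe $\lceil b/i\rceil$ times. The few precise probes detect an error spread over many actions. The many coarse probes detect an error concentrated on rare actions. For $b\le n$, a batch lasts at most $bL+b(2+\log b)\le2bL$ rounds.

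After $q$ batches, let $Z_{li}$ be the average of the residuals $Y_t-\langle A_t,\hat\theta\rangle$ over the plays of probe $i$ in batch $l$. With $\Lambda=8L$, put
$$W=\#\{(l,i):Z_{li}^2>i\Lambda/b\},\qquad U=\sum_{l=1}^q\Big(1-\sqrt{1+1/\Lambda}\;e^{-bZ_{l1}^2/(2\Lambda)}\Big),$$
$$V=\frac{8\Lambda}{qb}\big(W+U+L+\sqrt{qL}\big),\qquad\delta=\frac{256L^2}{b\sqrt q}.\tag{4}$$

> **Algorithm 1: Explore, replay, commit**
>
> **Input:** $n,r,C$ and a budget $B\ge m_0$.
>
> 1. Let $m$ be the least number of the form $2^jL$, with integer $j\ge0$, such that $m\ge B$.
> 2. If $r<2L$, play $m$ training rounds, compute $\hat\theta$, and go to line 6.
> 3. Let $b$ be the largest power of two with $bL\le\min\{m,r/2\}$. Play $q=m/(bL)$ batches. Whenever the next batch does not fit in the current epoch, play arbitrarily until the epoch ends.
> 4. Compute $\hat\theta$ from the $m$ training rounds of this stage, and $V,\delta$ from (4).
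> 5. If $V>68\gamma_m+\delta$, double $m$ and return to line 3.
> 6. Play $\arg\max_{x\in\mathcal A_t}\langle x,\hat\theta\rangle$ in all remaining rounds.

**Theorem 4.1.** *Let $\bar r=\min\{r,B\}$. For every $s\ge1$, Algorithm 1 satisfies*
$$R_s\lesssim B+\Big(\frac{s^2n^2L}{C}\Big)^{1/3}+\frac n{\sqrt C}\min\Big(s\sqrt{\frac LB},\ \frac{L^{3/2}\sqrt s}{(\bar rB)^{1/4}}\Big).\tag{5}$$

Comparing (5) with (1) gives the full trade-off. The proofs are in Appendices B.4 and B.5.

**Corollary 4.2.** *Assume the conditions of Theorem 3.1, and let $s$ range over $\{2,\dots,n\}$.*

1. *For every policy $\pi$ there is a budget $B$ for which Algorithm 1 has $R_s\lesssim L^{3/2}R_s(\pi)$ for all $s$.*
2. *For every lifetime $r$, $R_s^*\asymp\min\{n,(s^2n^2L/C)^{1/3}\}$.*
3. *For constant $C$,*
$$\inf_\pi\max_s\frac{R_s(\pi)}{R_s^*}=\tilde\Theta\Big(\max\big\{1,(n^{2/3}/r)^{1/8}\big\}\Big).$$

## 5 Improved upper bound

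Now let the action set $\mathcal A$ be fixed, and take $C=C_{\min}(\mathcal A)$. The agent can compute $\hat\theta$ first and abandon each probe as soon as its residual looks small. It also does not need a high-probability confidence bound. It is enough that the chance of accepting an estimate decays faster than its cost grows. These observations remove the extra logarithms.

> **Algorithm 2: Explore, check sequentially, commit**
>
> **Input:** $n$, $\mathcal A$ and one of the two estimators.
>
> For $m=\lceil m_0\rceil,2\lceil m_0\rceil,4\lceil m_0\rceil,\dots$:
>
> 1. Play $m$ training rounds and compute $\hat\theta$ from them.
> 2. For $i=1,\dots,\lfloor1/\gamma_m\rfloor$, draw a probe $X_i$ from the design and put $h_i=\sqrt{i\gamma_m}$. In trial $j=1,2,\dots$, play $X_i$ for $j\lceil16/h_i^2\rceil$ rounds. *Clear* the probe and move to the next one at the first trial whose average residual lies in $[-h_i,h_i]$.
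> 3. If all probes are cleared within $1000m$ rounds, play $\arg\max_{x\in\mathcal A}\langle x,\hat\theta\rangle$ until the end. Otherwise interrupt line 2 after $1000m$ rounds and start the next stage.

**Theorem 5.1.** *Let $\mathcal A$ span $\mathbb R^d$. The following hold for all $n$ and $d$.*

*(a) With penalized least squares, for every $s\ge1$ and every $s$-sparse $\theta$,*
$$R_\theta(n)\lesssim C_{\min}^{-1/3}(sn)^{2/3}L^{1/3}.$$

*(b) With the linear program, for every $\theta$, sparse or not,*
$$R_\theta(n)\lesssim\min_{s\ge1}\Big\{C_{\min}^{-2/3}(sn)^{2/3}L^{1/3}+n\,\tau_s(\theta)\Big\}.$$

The proof is in Appendix B.6. By Corollary 4.2, part (a) and the trivial bound $2n$ match the known-sparsity minimax regret up to a universal constant throughout the range of Theorem 3.1.

**Remark 5.2.** For finite $\mathcal A$, the policy in (b) runs in time polynomial in $n$, $d$ and $|\mathcal A|$. It solves one linear program per stage and one semidefinite program for the design, for which a constant-factor approximation suffices.

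**Remark 5.3.** If $\sum_j|\theta_j|^p\le\varrho$ with $0<p<1$, then $\tau_s(\theta)\le\varrho^{1/p}s^{1-1/p}$. For constant $C_{\min}$, part (b) therefore gives regret $\tilde O(n^{2/3}+(\varrho n)^{2/(3-p)})$ with neither $p$ nor $\varrho$ known.

## 6 Discussion

Hao et al. (2020) asked whether $C_{\min}$ is the best description of an action set. For known sparsity, $H_*$ gives sharper bounds. Our results identify something that $C_{\min}$ provides and $H_*$ does not: weak coefficients add up in squared norm, so replay can detect them collectively.

Several questions remain. The estimator with the optimal dependence on $C_{\min}$ is computationally expensive, and we do not know whether an efficient adaptive policy can match it. We have not optimized the condition $d\ge n^{10}$, and the trade-off may differ for smaller $d$. For general lifetimes, a factor $L^{3/2}$ separates the bounds.

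## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*, 2012.
- A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.
- A. Barron, L. Birgé, P. Massart. Risk bounds for model selection via penalization. *Probab. Theory Related Fields*, 1999.
- E. Candès, T. Tao. The Dantzig selector. *Ann. Statist.*, 2007.
- B. Hao, T. Lattimore, M. Wang. High-dimensional sparse linear bandits. *NeurIPS*, 2020.
- Y. Ingster, A. Tsybakov, N. Verzelen. Detection boundary in sparse regression. *Electron. J. Stat.*, 2010.
- K. Jamieson, D. Haas, B. Recht. The power of adaptivity in identifying statistical alternatives. *NeurIPS*, 2016.
- K. Jang, C. Zhang, K.-S. Jun. PopArt: efficient sparse regression and experimental design for optimal sparse linear bandits. *NeurIPS*, 2022.
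- T. Jin, K. Jang, N. Cesa-Bianchi. Sparsity-agnostic linear bandits with adaptive adversaries. *NeurIPS*, 2024.
- M. Lopes. Estimating unknown sparsity in compressed sensing. *ICML*, 2013.
- A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.
- A. Meisami. Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity. arXiv:2612.11476, 2026.
- R. Nickl, S. van de Geer. Confidence sets in sparse regression. *Ann. Statist.*, 2013.
- M. Oh, G. Iyengar, A. Zeevi. Sparsity-agnostic Lasso bandit. *ICML*, 2021.
- D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- L. Schwartz, H. Flynn, G. Neu. Sparse optimistic information directed sampling. *NeurIPS*, 2025.
- Y. Zhu, R. Nowak. Pareto optimal model selection in linear bandits. *AISTATS*, 2022.

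## Appendix A: Sparse regression

The estimators are variants of those of Barron et al. (1999) and Candès and Tao (2007). We prove the guarantees in the form we need.

Consider $m\le n$ training rounds with independent actions $A_t\sim\mu_t$, and let $\Sigma=\frac1m\sum_t\Sigma(\mu_t)\succeq CI$. Let $\mathcal X$ be the union of the action sets of these rounds, and let $\|\vartheta\|_{\mathcal X}=\max_{x\in\mathcal X}|\langle x,\vartheta\rangle|$.

*Penalized least squares.* For $S\subseteq[d]$, let $\mathcal N_S$ be a $1/n$-net inside $\{\vartheta:\operatorname{supp}\vartheta\subseteq S,\ \|\vartheta\|_{\mathcal X}\le1\}$ for the norm $\|\cdot\|_{\mathcal X}$. The volume bound allows $|\mathcal N_S|\le(3n)^{|S|}$. Minimize $\sum_t(Y_t-\langle A_t,\vartheta\rangle)^2+8L|S|$ over $S$ and $\vartheta\in\mathcal N_S$.

*Linear program.* With $\lambda=3\sqrt{L/m}$, minimize $\|\vartheta\|_1$ subject to $\|\vartheta\|_{\mathcal X}\le1$ and $\|\frac1m\sum_tA_tY_t-\Sigma\vartheta\|_\infty\le\lambda$. Return zero if this is infeasible.

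**Lemma A.1.** *Fix $s\ge1$. For penalized least squares, assume $\|\theta\|_0\le s$, so that $\tau_s(\theta)=0$. Put $v=\theta-\hat\theta$, $\rho=\|v\|_\Sigma$ and $\tau=\tau_s(\theta)$. Both estimators satisfy $\|v\|_{\mathcal X}\le2$. With probability at least $1-3e^{-L}$,*
$$\|v\|_1\le\sqrt{5s/C}\,\rho+2\tau,\qquad\rho^2\le144\beta sL/m+24\tau\sqrt{L/m}.\tag{6}$$

*Proof.* The bound $\|v\|_{\mathcal X}\le2$ holds by construction.

*Penalized least squares.* For a candidate $\vartheta$, put $g_t=\langle A_t,\vartheta-\theta\rangle\in[-2,2]$. Its squared loss exceeds that of $\theta$ by $X(\vartheta)=\sum_t(g_t^2-2\eta_tg_t)$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
$$\mathbb Ee^{-X(\vartheta)/4}=\prod_t\mathbb Ee^{-g_t^2/8}\le e^{-m\|\vartheta-\theta\|_\Sigma^2/16}.$$
Apply Markov's inequality and a union bound. Except with probability $\sum_{j\ge0}(3nd)^je^{-L(j+1)}\le2e^{-L}$, every $S$ and $\vartheta\in\mathcal N_S$ satisfy
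$$X(\vartheta)\ge m\|\vartheta-\theta\|_\Sigma^2/4-4L(|S|+1).$$
The point of $\mathcal N_{\operatorname{supp}\theta}$ nearest to $\theta$ has $\sum_tg_t^2\le1$. Its excess loss is thus at most $1+2\sqrt{2L}\le4L$, except with probability $e^{-L}$. Comparing it with the minimizer $(\hat S,\hat\theta)$ gives
$$m\rho^2/4+4L|\hat S|\le8L(s+1)\le16Ls.$$
Hence $\rho^2\le64sL/m$ and $v$ is $5s$-sparse. Since $\|v\|_2\le\rho/\sqrt C$, (6) follows.

*Linear program.* Each centered coordinate of $A_tY_t$ is sub-Gaussian with variance proxy $2$. So $\theta$ is feasible except with probability $2de^{-m\lambda^2/4}\le e^{-L}$. In that case $\|\Sigma v\|_\infty\le2\lambda$ and $\|\hat\theta\|_1\le\|\theta\|_1$. If $S$ indexes the $s$ largest entries of $\theta$, the latter inequality gives
$$\|v\|_1\le2\|v_S\|_1+2\tau\le2\sqrt{s/C}\,\rho+2\tau.$$
Therefore $\rho^2\le2\lambda\|v\|_1\le\rho^2/2+8\lambda^2s/C+4\lambda\tau$, which gives (6). ∎

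## Appendix B: Proofs of theorems and claims

### B.1 Proof of Claim 3.2

For $0\le i\le k$, let $\mathbb Q_i$ be the law when sparse actions have mean zero and label $a$ has mean
$$-\tfrac12+\alpha\Big(\sum_{l\le i}\xi_{a,J_l}+\sum_{l>i}\zeta_{a,l}\Big).$$
Thus $\mathbb Q_0=\mathbb Q$.

**Step 1: replace one coordinate.** Fix $i\ge1$. Deleting the $i$th summand from either $\mathbb Q_i$ or $\mathbb Q_{i-1}$ gives the same law, which we call $\mathbb M$. Under $\mathbb M$, let $\omega$ consist of the played labels $(a_t)$ and the noise sequence $(\eta_t)$. For a sign vector $x$ indexed by the informative labels, define
$$\ell(\omega,x)=\exp\Big(\sum_{t:\,a_t\text{ informative}}\big(\alpha x_{a_t}\eta_t-\alpha^2/2\big)\Big).$$
Write $\xi^j=(\xi_{a,j})_a$ and $\zeta^i=(\zeta_{a,i})_a$. The densities of $\mathbb Q_i$ and $\mathbb Q_{i-1}$ with respect to $\mathbb M$ are $\ell(\omega,\xi^{J_i})$ and $\ell(\omega,\zeta^i)$.

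If $x$ is determined before play begins, then $\ell^2$ is the terminal value of a mean-one exponential martingale, multiplied by a factor at most $e^{\alpha^2m}$. By (2),
$$\mathbb E_{\mathbb M}\,\ell(\omega,x)^2\le d^{1/4}.\tag{7}$$

Each round offers at most $d^{k+4}\le d^{5n}$ labels, and the noise is independent of $\xi$. Hence the mutual information under $\mathbb M$ satisfies $I(\omega;\xi)\le5n^2\log d$. The columns of $\xi$ are independent, so
$$\sum_{j\in I_i}I(\omega;\xi^j)\le5n^2\log d.$$

Under $\mathbb M$, the index $J_i$ is independent of $(\omega,\xi)$. Moreover, the law of $(\omega,\zeta^i)$ is the product of the marginals of $(\omega,\xi^j)$. Apply Lemma C.2 to $\mathbb 1_{\mathcal D}\ell$, use (7), and average over $j$:
$$|\mathbb Q_i(\mathcal D)-\mathbb Q_{i-1}(\mathcal D)|\le\frac2D\sum_{j\in I_i}\sqrt{d^{1/4}I(\omega;\xi^j)}\le2\sqrt{10n^3d^{-3/4}\log d}.$$
Summing over $i\le k\le n$ and using $n^5\le\sqrt d$ gives $|\mathbb Q_k(\mathcal D)-\mathbb Q(\mathcal D)|=o(1)$.

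**Step 2: the support is not found.** Let $F_i$ be the event that a played sparse action contains $J_i$. If the $i$th summand is deleted from $\mathbb Q_k$, then $J_i$ is independent of the play, so $F_i$ has probability at most $n/D$. The same change of measure, with Cauchy–Schwarz and (7), gives $\mathbb Q_k(F_i)\le\sqrt{d^{1/4}n/D}$. Therefore
$$\mathbb Q_k(F)\le\sqrt{2n^4d^{-3/4}}=o(1).$$

When built from the same randomness, the interactions under $\mathbb P_1$ and $\mathbb Q_k$ agree until such a sparse action is chosen. Thus $\mathbb P_1(F)=\mathbb Q_k(F)$ and $|\mathbb P_1(\mathcal D)-\mathbb Q_k(\mathcal D)|\le\mathbb Q_k(F)$. ∎

### B.2 Proof of Claim 3.3

Let $N_a\le r':=\min\{r,m\}$ count the plays of the informative label $a$, and let $Z_a$ be the sum of $Y_t+1/2$ over those plays. Let $u$ be $\alpha$ times a sum of $k$ independent uniform signs, so that $\mathbb Eu^2=k\alpha^2$ and $\mathbb Eu^4\le3k^2\alpha^4$. On the action sets and observed history, the symmetry of $u$ gives
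$$\frac{d\mathbb Q}{d\mathbb P_0}=\prod_a\mathbb E_u\big[\cosh(uZ_a)\,e^{-u^2N_a/2}\big].$$
By Jensen's inequality and $\log\cosh y\ge y^2/2-y^4/12$,
$$\mathrm{KL}(\mathbb P_0,\mathbb Q)\le\sum_a\Big(\frac{k\alpha^2}2\,\mathbb E_0[N_a-Z_a^2]+\frac{k^2\alpha^4}4\,\mathbb E_0Z_a^4\Big).$$
Under $\mathbb P_0$, the running values of $Z_a^2-N_a$ and $Z_a^4-6N_aZ_a^2+3N_a^2$ are martingales started at zero. So the first expectation vanishes, and
$$\mathbb E_0Z_a^4\le6r'\,\mathbb E_0Z_a^2=6r'\,\mathbb E_0N_a.$$
Since $\sum_aN_a\le m$, the divergence is at most $\frac32k^2\alpha^4r'm$. Pinsker's inequality proves the claim. ∎

### B.3 Proof of Proposition 3.4

Split the first $nk$ coordinates into $n$ blocks of size $k$. The actions are the $n$ block indicators, together with the set $\mathcal H$ of sign vectors that have $x_d=1$ and sum to $\pm1$ on every block.

Under the uniform distribution on $\mathcal H$, the blocks are independent and centered. Each has second-moment matrix $(1+1/k)I-\mathbf 1\mathbf 1^\top/k$, whose inverse is $\frac k{k+1}(I+\mathbf 1\mathbf 1^\top)$. Hence $H_*^2\le2$.

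Under $\theta^0=-e_d/2$, the expected number of plays from $\mathcal H$ is at most $2B$. Some block indicator $x$ has play count $N_x$ with $\mathbb E_0N_x\le1$. Put $\varepsilon=\frac12\min\{1/k,1/\sqrt B\}$ and $\theta=\theta^0+\varepsilon x$. The chain rule gives
$$\mathrm{KL}(\mathbb P_{\theta^0},\mathbb P_\theta)\le\tfrac12(2B\varepsilon^2+k^2\varepsilon^2)\le\tfrac38.$$
By Markov's and Pinsker's inequalities, $\mathbb P_\theta(N_x\le n/2)\ge1-2/n-\sqrt{3/16}\ge1/4$. Every action other than $x$ has gap at least $k\varepsilon$ under $\theta$. The regret is therefore at least $nk\varepsilon/8$. ∎

### B.4 Proof of Theorem 4.1

Both upper bounds use the identities
$$m\gamma_m=\beta L\,(m/m_0)^{3/2},\qquad n\sqrt{s\gamma_m/C}=(s^{2/3}m_0)^{3/4}m^{1/4}.\tag{8}$$
Every round costs at most $2$, and a greedy round also costs at most $2\|\theta-\hat\theta\|_1$. We may assume $m_0\le n$, since otherwise the bounds are trivial. Then $L\le m_0\le n$.

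**Step 1: the confidence bound.** Suppose $r\ge2L$. The schedule of each stage is deterministic. Consider a stage that fits within the horizon, and condition on earlier stages and on its training data. The probes remain independent with their original laws.

Put $f(x)=\langle x,\theta-\hat\theta\rangle\in[-2,2]$, and let $\mu_l$ be the design of batch $l$. All batches have equally many training rounds, so $\rho^2=\frac1q\sum_l\int f^2d\mu_l$. We show that, except with probability $(2qb+4)e^{-L}$,
$$\rho^2\le V\le68\rho^2+\delta.\tag{9}$$

Define
$$u=\frac{bf^2}{4\Lambda}\le b,\qquad\Gamma=\sum_l\int u\,d\mu_l=\frac{qb\rho^2}{4\Lambda},\qquad h_i=\sqrt{i\Lambda/b}.$$
The noise in $Z_{li}$ has variance at most $i/b$. Except with probability $2qbe^{-L}$, it is at most $h_i/2$ in absolute value for every probe. Then $W^-\le W\le W^+$, where $W^-$ counts the probes with $|f|\ge2h_i$ and $W^+$ counts those with $|f|>h_i/2$. These conditions read $i\le u$ and $i<16u$, so
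$$\mathbb EW^-=\sum_l\int\lfloor u\rfloor\,d\mu_l,\qquad\mathbb EW^+\le16\Gamma.$$

Given its probe, a summand of $U$ has mean $1-\exp(-2\Lambda u/(\Lambda+1))$, by a Gaussian integral. This lies between $\frac12\min\{u,1\}$ and $2u$. Since $u\le\lfloor u\rfloor+\min\{u,1\}$,
$$\Gamma\le\mathbb EW^-+2\,\mathbb EU,\qquad\mathbb EU\le2\Gamma.$$

Each summand of $U$ lies in an interval of length at most $\sqrt2$. By Hoeffding's inequality and Lemma C.1, except with probability $4e^{-L}$,
$$|U-\mathbb EU|\le\sqrt{qL},\qquad\mathbb EW^-\le2W^-+2L,\qquad W^+\le32\Gamma+L.$$
Consequently
$$\Gamma/2\le W+U+L+\sqrt{qL}\le34\Gamma+2L+2\sqrt{qL}.$$
Multiplying by $8\Lambda/(qb)$ proves (9).

The probability that (6) or (9) fails in some completed stage is at most $9n^2e^{-L}$. This contributes at most $1$ to the regret, so we assume from now on that both hold.

**Step 2: exploration ends in time.** If a completed stage does not lead to commitment, then (9) and (6) give $\gamma_m<\rho^2\le144sL/m$. By (8), $m\lesssim s^{2/3}m_0$. The first stage has $m\le2B$, so every stage that is begun has
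$$B\le m\lesssim T:=B+s^{2/3}m_0.$$
Including waiting, a stage lasts at most $4m$ rounds. Exploration therefore costs $O(T)$.

**Step 3: commitment is safe.** At commitment, $\rho^2\le V\le68\gamma_m+\delta$. Together with (6), this gives
$$\rho^2\le68\gamma_m+\min\{144sL/B,\ \delta\}.$$
Since $bL\ge\min\{m,r\}/4$, we have $\delta=256L^3/\sqrt{bLm}\le512L^3/\sqrt{\bar rB}$. The remaining rounds cost at most $2n\sqrt{5s/C}\,\rho$. By (8), the contribution of $\gamma_m$ is $O(T)$. The minimum contributes the last term of (5).

**Step 4: very short lifetimes.** If $r<2L$, Lemma A.1 gives regret $O(B+\min\{n,y\})$ with $y=ns\sqrt{L/(CB)}$. Since $C\le1$ and $\bar r<2L$,
$$\min\{n,y\}\le\sqrt{ny}\lesssim\frac{nL^{3/2}\sqrt s}{\sqrt C\,(\bar rB)^{1/4}}.$$
So (5) holds here too. ∎

### B.5 Proof of Corollary 4.2

Under the hypotheses, $L\asymp\log d$. Regret is always at most $2n$.

For part 1, use the budget $\max\{m_0,R_1(\pi)\}$. The last term of (5) decreases with the budget, and $m_0$ is at most the middle term. For part 2, use $B=s^{2/3}m_0$ in (5) and the middle term of (1).

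For part 3, put $p=\max\{1,(n^{2/3}/r)^{1/8}\}$ and take $B=pm_0$. Then $\bar r\ge n^{2/3}p^{-8}$. Using $\min\{x,y\}\le x^{1/3}y^{2/3}$, the last term of (5) is
$$\tilde O\big(ns^{2/3}B^{-1/3}\bar r^{-1/6}\big)=\tilde O\big(p\,(sn)^{2/3}\big).$$
The other terms obey the same bound, which proves the upper estimate.

Conversely, let $\pi$ have maximal ratio $P\ge1$. We may assume $r<n^{2/3}$. The number $B=\max\{1,R_1(\pi)\}$ satisfies $B\le2n$, and $B\lesssim Pm_0$ because $R_1(\pi)\le R_2(\pi)$. Choose $s=\max\{2,\lceil\sqrt{B/r}\rceil\}$, so that $s\le n$ and $s\lesssim\sqrt{Pm_0/r}$. Then (1) gives $R_s(\pi)\gtrsim n/\sqrt r$. By part 2,
$$n/\sqrt r=\tilde O\big(P\,(Pn^{2/3}/r)^{1/3}n^{2/3}\big).$$
Rearranging gives $P=\tilde\Omega((n^{2/3}/r)^{1/8})$. ∎

### B.6 Proof of Theorem 5.1

Fix $s$, and put $\tau=\tau_s(\theta)$ and $M=s^{2/3}m_0+n\tau$, with $\tau=0$ in part (a). Both parts amount to $R_\theta(n)\lesssim M$.

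As before, assume $L\le m_0\le n$. For $m_0\le m\le n$, (8) and $\beta C\le1$ give $L/m\le\gamma_m\le1$. For the analysis, let a check that has begun continue past the horizon if necessary.

**Step 1: bad estimates rarely pass.** Condition on $\hat\theta$ in a stage. Write $\gamma=\gamma_m$ and $f(x)=\langle x,\theta-\hat\theta\rangle$, so that $\rho^2=\mathbb Ef(X_1)^2$.

If $|f(X_i)|\ge2h_i$, trial $j$ clears the probe with probability at most $e^{-8j}$. So even without a time limit, this probe is cleared with probability at most $1/2$. The probes are independent and $f^2/(4\gamma)\le1/\gamma$. Hence
$$\mathbb P(\text{pass})\le\prod_i\Big(1-\tfrac12\mathbb P(f^2\ge4i\gamma)\Big)\le\exp\Big(-\tfrac12\mathbb E\Big\lfloor\frac{f^2}{4\gamma}\Big\rfloor\Big)\le e^{1/2-\rho^2/(8\gamma)}.$$
Maximizing $\rho\,e^{1/2-\rho^2/(8\gamma)}$ over $\rho$ gives
$$\rho\,\mathbb P(\text{pass})\le2\sqrt\gamma.\tag{10}$$

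**Step 2: good estimates usually pass.** The probability that some probe has $|f(X_i)|>h_i/2$ is at most $\sum_i\mathbb P(4f^2/\gamma>i)\le4\rho^2/\gamma$.

Suppose there is no such probe. Each trial then fails to clear with probability at most $2e^{-2}<1/2$. The expected number of rounds needed is at most
$$\sum_{i\le1/\gamma}\frac{17}{i\gamma}\sum_{j\ge1}j\,2^{1-j}\le\frac{68(1+\log n)}\gamma\le68m.$$
By Markov's inequality, the check fails with probability at most $0.07+4\rho^2/\gamma$.

When (6) holds, (8) gives $\rho^2/\gamma\le144(M/m)^{3/2}+24M/m$. For the second term we used that $\gamma=\sqrt{Lm}/n$ in part (b). Also, (6) fails with probability at most $3e^{-L}\le1/9$. Hence there is a universal $K$ such that a stage with $m\ge KM$, once begun, is followed by another with probability at most $1/4$. A stage with $m>n$ is never followed by another.

**Step 3: sum over stages.** Let $p_m$ be the probability that stage $m$ is begun. That stage lasts at most $1001m$ rounds. On (6), commitment costs at most $2n\sqrt{5s/C}\,\rho+4n\tau$. Commitment occurs at most once, and failures of (6) contribute at most $6n^2e^{-L}\le1$ in total. By (10) and (8),
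$$R_\theta(n)\lesssim1+n\tau+\sum_mp_m\big(m+M^{3/4}m^{1/4}\big).$$
The terms up to the first stage with $m\ge KM$ sum to $O(M)$. After that, $p_m$ falls by a factor at least $4$ per stage while $m$ doubles, so the remaining terms also sum to $O(M)$. ∎

## Appendix C: Supporting lemmas

**Lemma C.1.** *If $W$ is a sum of independent Bernoulli variables, then each of $W\le2\,\mathbb EW+L$ and $\mathbb EW\le2W+2L$ holds with probability at least $1-e^{-L}$.*

*Proof.* Use Markov's inequality and $\mathbb Ee^{\lambda W}\le\exp((e^\lambda-1)\mathbb EW)$ with $\lambda=\pm1$. ∎

**Lemma C.2.** *For probability measures $\nu,\nu'$ and a function $g$ square-integrable under both,*
$$|\mathbb E_{\nu'}g-\mathbb E_\nu g|\le\sqrt{2\,\mathrm{KL}(\nu',\nu)\,\big(\mathbb E_{\nu'}g^2+\mathbb E_\nu g^2\big)}.$$

*Proof.* Let $p,p'$ be densities. Write $p'-p=(\sqrt{p'}-\sqrt p)(\sqrt{p'}+\sqrt p)$ and apply Cauchy–Schwarz. Then use $(\sqrt{p'}+\sqrt p)^2\le2(p'+p)$ and $\int(\sqrt{p'}-\sqrt p)^2\le\mathrm{KL}(\nu',\nu)$. ∎
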